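\documentclass[11pt,oneside,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}_h}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\obs}{\operatorname{obs}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Generic uniform null controllability]{Generic uniform null controllability for semi-discrete parabolic operators in arbitrary dimension}
\author{Claude}
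\date{Autonomous unpublished manuscript}

\begin{abstract}
In dimension $n\geq2$, the finite-difference heat equation can fail to be null controllable from an open set on every mesh. We show that this failure is exceptional. Consider uniform grids on the unit cube and a smooth, diagonal, time-independent diffusion. For a prevalent, hence dense, set of smooth time-independent potentials, the semi-discrete equation is exactly null controllable from every nonempty open set and in every time, on all sufficiently fine meshes, with a cost independent of the mesh size $h$. The proof rests on an observability estimate for lattice operators with a small random diagonal. It covers the whole discrete spectrum and has constant $\exp(h^{-1-\alpha})$ for any $\alpha>0$. We also remove the remainder $\phi(h)$ from the theorem of Lecaros, P\'erez and Prado on semilinear stochastic systems with gradient dependence, when the drift is deterministic, agrees with such a potential up to a superlinear power at the origin, and the initial state has size at most $e^{c/h}$.
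\end{abstract}

\maketitle

\section{Introduction}
The heat equation is null controllable from any open set and in any time. Its finite-difference approximation keeps this property, uniformly in the mesh size $h$, in one dimension with constant diffusion \cite{LZ,ABM}. In two dimensions it does not. An example of Kavian, reported in \cite{Z}, gives an eigenvector of the five-point Laplacian that equals $(-1)^i$ at the node $(ih,ih)$ and vanishes off the diagonal. No control supported away from the diagonal acts on it. The theory for general control regions has therefore been built on $\phi$-null controllability, in which the final state is only required to be of size $\phi(h)$ \cite{LT,BHLR,BLR}. Recent results of this type are in \cite{BJW,LW1}, and product geometries are treated in \cite{AB}.

The stochastic theory has followed the same path. The one-dimensional results of \cite{Zhao,WZ} were extended to arbitrary dimension by Lecaros, P\'erez and Prado, first for linear equations \cite{LPP1} and then for Lipschitz nonlinearities depending on the state and its gradient \cite{LPP2}. They obtain $\phi(h)=Ce^{-c/h}$, and they justify the remainder by a counterexample of Kavian's type. L\"u and Wang \cite{LW2} have since proved exact null controllability with uniform cost for linear equations with bounded potentials, in dimension one.

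This leaves open whether, for $n\geq2$, the remainder belongs to the discretization or only to some special coefficients. On one fixed grid, controllability is an algebraic condition on the coefficients. Uniformity is a much harder matter. Discrete Carleman estimates reach only the bottom of the spectrum, and about $h^{-n}$ modes remain. Dissipation compensates for a cost $e^{c/h^2}$ at most, so these modes cannot be treated one at a time.

The objective of this paper is to prove that the remainder is generically unnecessary. For almost every smooth time-independent potential, the standard scheme is exactly and uniformly null controllable from every open set, in every dimension $n\geq 2$. The cost has the same form $e^{C/T}$ as for the continuous equation. To our knowledge, no earlier result gives this conclusion for variable coefficients and arbitrary control regions when $n\geq2$.

\subsection{Notation and assumptions}
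Let $n\geq2$, $G=(0,1)^n$, $h=1/(N+1)$ and $\M=\{h,2h,\dots,Nh\}^n$. For a nonempty open set $G_0\subset G$, put $\M_0=\M\cap G_0$. Mesh functions vanish on $\partial G$, and $\|y\|^2=h^n\sum_{\M}|y(x)|^2$. Set
\[
D_iy(x)=\frac{y(x+\frac h2e_i)-y(x-\frac h2e_i)}{h},\qquad
(\nabla_hy)_i(x)=\frac{y(x+he_i)-y(x-he_i)}{2h},
\]
and $\A y=-\sum_{i=1}^nD_i(\gamma_iD_iy)$. We assume throughout:
\begin{itemize}
\item[(A1)] The coefficients $\gamma_i\in C^\infty(\overline G)$ are positive and independent of time.
\end{itemize}
Given a bounded function $b:G\to\mathbb R$, the linear system is
\begin{equation}\label{eq:lin}
y'+\A y=by+\one_{\M_0}u,\qquad y(0)=y_0 .
\end{equation}

Let $B$ be a real Brownian motion with augmented natural filtration $\mathbb F$. The semilinear stochastic system of \cite{LPP2} is
\begin{equation}\label{eq:sto}
dy+\A y\,dt=\big(F_1(t,x,y,\nabla_hy)+\one_{\M_0}u\big)dt+\big(F_2(\omega,t,x,y,\nabla_hy)+U\big)dB,
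\end{equation}
with $y(0)=y_0$. For this system we assume:
\begin{itemize}
\item[(A2)] $F_1$ is deterministic and measurable in $t$, and $F_2$ is progressively measurable. Both are uniformly Lipschitz in their last two arguments $(s,p)$ and vanish at $(s,p)=0$.
\item[(A3)] There are $L,\beta>0$ such that $|F_1(t,x,s,p)-b(x)s|\leq L(|s|+|p|)^{1+\beta}$.
\end{itemize}

\subsection{Main results}
\begin{definition}
A bounded potential $b$ is \emph{uniformly controllable} if, for every nonempty open $G_0\subset G$ and every $\theta\in(0,1)$, there are $C,h_0>0$ with the following property. For all $h<h_0$, all $T\in[h^\theta,1]$ and all $y_0$, some control $u$ gives
\[
y(T)=0\ \text{ in \eqref{eq:lin}},\qquad \|u\|_{L^2(0,T;L^2_h(\M_0))}\leq e^{C/T}\|y_0\| .
\]
\end{definition}
Times $T>1$ are covered by extending $u$ by zero.

To give a meaning to ``almost every potential'', fix $\chi\in C_c^\infty((-\frac12,\frac12)^n)$ with $\chi(0)=1$. Write $\M^N$ for the mesh of size $1/(N+1)$, and set
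\begin{equation}\label{eq:V}
V(x)=\sum_{N\geq1}e^{-\log^2N}\sum_{x'\in\M^N}\xi_{N,x'}\,\chi\big((N+1)(x-x')\big),
\end{equation}
where the $\xi_{N,x'}$ are independent and uniform on $[-1,1]$. The series converges in every $C^k(\overline G)$, uniformly in the $\xi_{N,x'}$. So the law $\mu$ of $V$ is a compactly supported probability measure on $C^\infty(\overline G)$. The function $V$ depends neither on $t$ nor on $h$.

\begin{theorem}\label{thm:main}
Assume \emph{(A1)}. For every bounded $b_0:G\to\mathbb R$, the potential $b_0+V$ is uniformly controllable for $\mu$-almost every $V$. In particular, the uniformly controllable potentials form a prevalent, and hence dense, subset of $C^\infty(\overline G)$.
\end{theorem}

\begin{remark}
A Borel set is prevalent if one compactly supported probability measure gives full mass to all its translates \cite{HSY}. Exceptions do exist: by Kavian's example, $b=0$ is one when $\gamma_i=1$. In our proof $C$ depends only on $\gamma$, $G_0$ and a bound for the potential, whereas $h_0$ depends on the potential itself.
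\end{remark}

The next result replaces $\phi(h)$ by zero in \cite[Theorem 1.2]{LPP2}, under the assumptions above.

\begin{theorem}\label{thm:semi}
Assume \emph{(A1)--(A3)}, with $b$ uniformly controllable. Let $T>0$ and let $G_0\subset G$ be nonempty and open. There are $C,c,h_0>0$ such that, for $h<h_0$ and $\|y_0\|\leq e^{c/h}$, some adapted controls $(u,U)$ give $y(T)=0$ almost surely in \eqref{eq:sto}, with
\[
\E\int_0^T\big(\|\one_{\M_0}u\|^2+\|U\|^2\big)dt\leq C\|y_0\|^2 .
\]
\end{theorem}

Both theorems rest on an estimate for matrices indexed by $\Lambda=\{1,\dots,N\}^n$. We write $x\sim y$ for nearest neighbours and $|\cdot|$ for Euclidean and operator norms.

\begin{theorem}\label{thm:lattice}
Let $n\geq2$ and $a,\alpha\in(0,1)$, and let $N$ be large in terms of $n,a,\alpha$. Let $\Lambda_0\subset\Lambda$ contain a cube with at least $aN$ sites per side. Let $H^0$ be real symmetric, with
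\[
|H^0|\leq\tfrac14,\qquad |H^0_{xy}|\geq a\ \text{ if }x\sim y,\qquad H^0_{xy}=0\ \text{ if }x\neq y,\ x\not\sim y .
\]
Let $H=H^0+\operatorname{diag}(\xi)$, where the $\xi_y$ are independent and uniform on $[-\varepsilon,\varepsilon]$, and $e^{-\log^3N}\leq\varepsilon\leq\frac14$. Then, with probability at least $1-N^{-2}$,
\begin{equation}\label{eq:krylov}
\max_{y\in\Lambda}|z(y)|\leq\exp(N^{1+\alpha})\,\sup_{k\geq0}|\one_{\Lambda_0}H^kz|\qquad\text{for all }z\in\CC^\Lambda .
\end{equation}
\end{theorem}

\begin{remark}
The exponent $1+\alpha$ cannot be replaced by one smaller than $1$. Indeed, for a unit vector supported at distance $cN$ from $\Lambda_0$, the supremum is at most $2^{-cN}$. For controllability, what matters is that the exponent is below $2$ in every dimension.
\end{remark}

The proof of Theorem \ref{thm:lattice} shrinks, in finitely many rounds, the set of sites at which $z$ is not yet bounded by the observation. A determinant count provides many controlled trajectories that start and end at zero. Changing the potential at one site turns such a trajectory into an approximation of the resolvent at that site with few poles. A unique continuation estimate, which tolerates a sparse set of unknown sources, then removes the poles.

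Randomness of the potential was used for lattice unique continuation by Ding and Smart \cite{DS}, for stationary equations in two dimensions. We need a different statement, valid at all complex energies at once, and we prove it by counting dimensions.

\subsection{Organization of the paper}
Section \ref{sec:lin} deduces Theorem \ref{thm:main} from Theorem \ref{thm:lattice}. Section \ref{sec:semi} treats the semilinear stochastic system, and Section \ref{sec:com} contains comments. Theorem \ref{thm:lattice} is proved in Appendix \ref{app:A}, using two lemmas established in Appendices \ref{app:B} and \ref{app:C}.

\section{Null controllability for semi-discrete linear parabolic equations (proof of Theorem \ref{thm:main})}\label{sec:lin}
It suffices to fix a cube $G_0$ with rational vertices and a rational $\theta$. Put $b=b_0+V$ and $\alpha=(1-\theta)/3$. Let $z(t)=e^{-t(\A-b)}z_0$ and
\[
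\mathcal O(t_1,t_2)=\Big(\int_{t_1}^{t_2}\|\one_{\M_0}z(t)\|^2dt\Big)^{1/2}.
\]
Since $\A-b$ is symmetric, duality reduces the problem to
\begin{equation}\label{eq:obs}
\|z(T)\|\leq e^{C/T}\mathcal O(0,T),\qquad h^\theta\leq T\leq1 .
\end{equation}

\subsection{An estimate on the whole spectrum}
Identify $\M$ with $\Lambda$ and $\M_0$ with $\Lambda_0$. Set $H=c_*h^2(\A-b)$, where $c_*^{-1}=20n(1+\max_i\sup\gamma_i)$. Condition on all terms of \eqref{eq:V} except the $N$-th. For large $N$, the matrix $H$ then satisfies the hypotheses of Theorem \ref{thm:lattice}, with $\varepsilon=c_*h^2e^{-\log^2N}$ and with $a$ independent of $N$. By the Borel--Cantelli lemma, for almost every $V$, inequality \eqref{eq:krylov} holds for all large $N$. Fix such a $V$.

Let $|z_0|=1$ and $M=N^{1+\alpha}$. By \eqref{eq:krylov}, there are $x\in\Lambda_0$ and $k$ with $|(H^kz_0)(x)|\geq N^{-n}e^{-M}$. Since $|H|\leq\frac12$, we have $k\leq CM$.

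The entire function $F(s)=(e^{-sH}z_0)(x)$ is bounded by $e^2$ on $|s|\leq4$. Put $\delta=\|F\|_{L^2(0,1)}$. As $F'$ is bounded on $[0,1]$, we have $|F|\leq C\delta^{2/3}$ there. The two-constants theorem gives $|F|\leq C\delta^{c}$ on $|s|\leq1$. By Cauchy's inequality,
\[
N^{-n}e^{-M}\leq|F^{(k)}(0)|\leq C\,k!\,\delta^c ,
\]
so $\delta\geq\exp(-CM\log M)$. In the original time variable, this gives, for small $h$,
\begin{equation}\label{eq:crude}
\|z(t)\|\leq\exp(N^{1+2\alpha})\,\mathcal O(t,t+h^2),\qquad t\geq0 .
\end{equation}

\subsection{Combination with the relaxed observability inequality}
We use the following consequence of \cite[Proposition 4.1]{BLR}. There are $C_1,C_2,K,h_1>0$, depending on $\gamma$, $G_0$ and $\sup|b|$, such that
\begin{equation}\label{eq:BLR}
\|z(t+\ell)\|\leq e^{C_2/\ell}\mathcal O(t,t+\ell)+e^{-C_1/h}\|z(t)\|\qquad\text{if }h\leq h_1,\ Kh\leq\ell\leq1 .
\end{equation}
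Increase $K$ so that $C_2/K\leq C_1$. Let $j_*=\lfloor T/(2Kh)\rfloor$ and $t_j=T/2-jKh$. Apply \eqref{eq:BLR} on $[T/2,T]$, and then on each $[t_{j+1},t_j]$ with $0\leq j<j_*$. We obtain
\[
\|z(T)\|\leq\Big(e^{2C_2/T}+\sum_{j\geq0}e^{-jC_1/h}\Big)\mathcal O(0,T)+e^{-(j_*+1)C_1/h}\|z(t_{j_*})\| .
\]
Here $(j_*+1)/h\geq N^{2-\theta}/(2K)$, and $2-\theta>1+2\alpha$. By \eqref{eq:crude}, the last term is at most $\mathcal O(0,T)$ for small $h$. This proves \eqref{eq:obs}.

Finally, for fixed $G_0,\theta,C,h_0$, the validity of \eqref{eq:obs} for all $h<h_0$ is a closed condition on $b$. The uniformly controllable potentials therefore form a Borel subset of $C^\infty(\overline G)$. We have shown that all its translates have full $\mu$-measure. \qed

\section{Controllability of the semilinear stochastic system (proof of Theorem \ref{thm:semi})}\label{sec:semi}
We may assume $T\leq1$. Take $U=-F_2(\omega,t,x,y,\nabla_hy)$ and a deterministic $u$, so that $y$ is deterministic. The energy estimate bounds $y$ and $\nabla_hy$ in $L^2(0,T;L^2_h)$, and hence $U$, by $C(\|y_0\|+\|u\|_{L^2})$. It remains to construct $u$. Throughout, $h$ is small.

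\smallskip\noindent\emph{Step 1: the interval $(0,T/2)$.}
By \cite[Theorem 1.2]{LPP2}, applied with $F_2=0$, there are controls of norm at most $C\|y_0\|$ such that $\E\|y(T/2)\|^2\leq Ce^{-6c/h}\|y_0\|^2$, for some $c>0$. These controls come from a contraction, each step of which minimizes a strictly convex quadratic functional subject to a linear equation. For deterministic data, replacing $(y,u,U)$ by $(\E y,\E u,0)$ does not increase that functional. So the controls are deterministic, with no diffusion part. Since $\|y_0\|\leq e^{c/h}$, we get
\[
r_0:=\|y(T/2)\|\leq e^{-c/h}\min(1,\|y_0\|).
\]

\smallskip\noindent\emph{Step 2: the interval $(T/2,3T/4)$.}
Divide it into $k=\lceil\log^2N\rceil$ intervals of length $\ell$. On each of them use the null control of \eqref{eq:lin} for the current state, whose norm we call $r_j$. This control and its linear trajectory $\bar y$ are bounded by $e^{C/\ell}r_j$.

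Apply the energy estimate to $y-\bar y$. Using (A3) and the equivalence of mesh norms up to powers of $h$, we find
\[
r_{j+1}\leq C\|F_1(\cdot,\bar y,\nabla_h\bar y)-b\bar y\|_{L^2}\leq h^{-C}(e^{C/\ell}r_j)^{1+\beta}\leq r_j^{1+\beta/2},
\]
as long as $r_j\leq e^{-c/h}$. By induction, $r_k\leq e^{-N^3}r_0$. The total cost of this step is at most $ke^{C/\ell}r_0\leq\|y_0\|$.

\smallskip\noindent\emph{Step 3: the interval $(3T/4,T)$.}
Add a source $g\in L^2(3T/4,T;L_h^2)$ to \eqref{eq:lin}. The backward flow has norm at most $e^{CN^2}$, so at time $T$ the source has the same effect as an initial state of norm at most $e^{CN^2}\|g\|_{L^2}$. Hence there is a null control, affine in $g$, with
\[
\|u\|_{L^2}+\sup_t\|y(t)\|\leq e^{CN^2}(r_k+\|g\|_{L^2}).
\]
The map $g\mapsto F_1(\cdot,y,\nabla_hy)-by$ is continuous. It is compact, because $y$ is bounded in $H^1$ in time with values in a finite-dimensional space. It maps the ball $\|g\|_{L^2}\leq r_k$ into itself, since $e^{CN^2}r_k^{1+\beta}\leq r_k$. Schauder's theorem gives a fixed point. This is a trajectory of the nonlinear equation with $y(T)=0$, and its control has norm at most $2e^{CN^2}r_k\leq\|y_0\|$. \qed

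\section{Comments and concluding remarks}\label{sec:com}
The diffusion control is not needed for scalar linear noise. Suppose $F_1=by$ with $b$ uniformly controllable, and $F_2=\sigma(\omega,t)y$ with $\sigma$ bounded and progressively measurable. Multiply a controlled trajectory of \eqref{eq:lin}, and its control, by the solution of $d\Gamma=\sigma\Gamma\,dB$, $\Gamma(0)=1$. This gives uniform exact null controllability of \eqref{eq:sto} with $U=0$, for all initial states.

Theorem \ref{thm:lattice} requires no regularity of the coefficients. The smoothness in (A1) is used only through the results quoted from \cite{BLR,LPP2}.

Several questions remain. The proof exhibits no explicit uniformly controllable potential. It does not cover analytic potentials, whose oscillations at scale $h$ are too small for Theorem \ref{thm:lattice}. Finally, \cite{LPP2} allows random drifts that are merely Lipschitz, and Theorem \ref{thm:semi} does not treat that full class.

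\appendix
\section{Proof of Theorem \ref{thm:lattice}}\label{app:A}
In the appendices, $c$ and $C$ depend only on $n,a,\alpha$, and $N$ is large. We set
\[
\nu=N^n,\qquad d=N^{1+\alpha/2},\qquad \eta=e^{-\log^4N},\qquad J=\lceil2n/\alpha\rceil+1,\qquad R_0=8^J .
\]
Thus $\eta$ is smaller than any fixed power of $\varepsilon/N$. Note that $|H|\leq\frac12$, and put $\Gr=(1-H)^{-1}$.

We write $z\cdot w=\sum_yz(y)w(y)$, and $\one_y$ for the basis vector at $y$. For $S\subset\Lambda$, we regard $\CC^S$ as a subspace of $\CC^\Lambda$. The set of edges joining $Z\subset\Lambda$ to $\Lambda\setminus Z$ is $\partial Z$. The \emph{star} of a site consists of the site and its neighbours in $\Lambda$. Finally, $\Bl(y,r)=\{x\in\Lambda:|x-y|_\infty\leq r\}$.

\subsection{Properties of the random matrix}
A set $\Sigma\subset\Lambda$ is \emph{$\kappa$-sparse at $y$} if $\#(\Sigma\cap\Bl(y,r))\leq\kappa r^{n-1}$ for all integers $r\geq1$.

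\begin{lemma}[Unique continuation with sources]\label{lem:UC}
There is $\kappa\in(0,1)$, depending only on $n,a,\alpha$, such that the following holds with probability at least $1-N^{-3}$. Let $\lambda\in\CC$ with $|\lambda|\leq R_0$, $\delta\geq0$, $\Sigma\subset\Lambda$ and $z\in\CC^\Lambda$ satisfy
\[
|z(x)|\leq\delta\quad(x\in\Lambda_0),\qquad |((H-\lambda)z)(x)|\leq\tfrac\eta2|z(x)|+\delta\quad(x\notin\Sigma).
\]
Then $|z(y)|\leq\eta^{-CN}\delta$ at every $y$ where $\Sigma$ is $\kappa$-sparse.
\end{lemma}

\begin{lemma}\label{lem:rank}
There is $\kappa'\in(0,\kappa]$, depending only on $n,a,\alpha$, such that the following holds on the event of Lemma \ref{lem:UC}. For every subspace $P\subset\CC^{\Lambda_0}$ of codimension at most $q$, there is $\Sigma\subset\Lambda$ with $\#\Sigma\leq q$ such that
\[
\max_{p\in P,\ |p|\leq1}|(\Gr p)(y)|\geq\eta^{CN}
\]
at every $y$ where $\Sigma$ is $\kappa'$-sparse.
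\end{lemma}

These lemmas are proved in Appendices \ref{app:B} and \ref{app:C}.

The sites where $\Sigma$ is not $\kappa'$-sparse lie in a set $\widehat\Sigma\subset\Lambda$ with
\begin{equation}\label{eq:cover}
\#\partial\widehat\Sigma\leq C\,\#\Sigma,\qquad \#\widehat\Sigma\leq CN\,\#\Sigma .
\end{equation}
Indeed, each such site is the centre of a cube of radius at most $N$ that violates sparseness. Vitali's lemma selects disjoint cubes $\Bl(y_i,r_i)$ among them whose triples cover all these sites. Then $\sum r_i^{n-1}\leq\#\Sigma/\kappa'$, and we take $\widehat\Sigma=\bigcup\Bl(y_i,3r_i)$.

An \emph{$R$-loop} for $H$ is a bounded holomorphic map $w:\{|\lambda|<R\}\to\CC^\Lambda$ such that $(\lambda-H)w(\lambda)\in\CC^{\Lambda_0}$ for all $\lambda$. It plays the role of a controlled trajectory from zero to zero. A site $y$ is \emph{$(R,M)$-active} for $H$ if some $R$-loop has $\sup|w|\leq1$ and $|w_y(1)|\geq e^{-M}$. Let $\Pi_y$ be the orthogonal projection onto $\one_y$.

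\begin{lemma}\label{lem:resample}
With probability at least $1-N^{-3}$, the following holds for all $y$, all $R\in\{8,8^2,\dots,8^J\}$ and all integers $0\leq M\leq4N^2$. If $y$ is $(R,M)$-active for $H$, then it is $(R,M)$-active for $H+v\Pi_y$, for some real $v$ with $\eta\leq|v|\leq1$.
\end{lemma}

\begin{proof}
Fix $y,R,M$. By Montel's theorem, the $\xi\in[-\varepsilon,\varepsilon]^\Lambda$ for which $y$ is active form a compact set. Freeze all coordinates except $\xi_y$. Two values of $\xi_y$ at which the assertion fails both make $y$ active, so they differ by less than $\eta$. The probability of failure is therefore at most $\eta/\varepsilon$. There are at most $C\nu N^2$ triples $(y,R,M)$.
\end{proof}

From now on we work on the events of Lemmas \ref{lem:UC} and \ref{lem:resample}. Their intersection has probability at least $1-N^{-2}$.

\subsection{The iteration}
For $R\geq1$, put $\obs_R(z)=\sup_{k\geq0}R^{-k}|\one_{\Lambda_0}H^kz|$. Let $\mathcal P(R,m,M)$ be the following statement: there is $O\subset\Lambda\setminus\Lambda_0$ with $\#O\leq m$ such that
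\[
|z(y)|\leq e^M\obs_R(z)\qquad\text{for all }y\notin O,\ z\in\CC^\Lambda .
\]

\begin{proposition}\label{prop:step}
Let $R\in\{8,\dots,8^J\}$ and $d\leq M\leq N^2$. Then $\mathcal P(R,m,M)$ implies $\mathcal P(R/8,\,CNm/d,\,CM\log^4N)$.
\end{proposition}

The statement $\mathcal P(8^J,\nu,d)$ is trivial. We apply the proposition $J$ times. Since
\[
\nu\,(CN^{-\alpha/2})^J<1,\qquad d\,(C\log^4N)^J\leq N^{1+\alpha}\leq N^2,
\]
we end with $O=\emptyset$ and $R=1$. This is \eqref{eq:krylov}. The next three subsections prove the proposition.

\subsection{Most sites are active}
Let $S=\Lambda\setminus O$, and write $H_{OO}$ and $H_{OS}$ for the corresponding blocks of $H$. Let $(\mu_j,\phi_j)$ be the eigenpairs of $H_{OO}$, with $(\phi_j)$ a real orthonormal basis. We form a Blaschke--Potapov product \cite{P} on $\CC^S$:
\[
\Theta=\Theta_1\Theta_2\cdots\Theta_{\#O},\qquad \Theta_j(\lambda)=I-\pi_j+\frac{R(\lambda-\mu_j)}{R^2-\mu_j\lambda}\,\pi_j .
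\]
Here $\pi_j$ is the orthogonal projection onto the span of the adjoint of the row vector $\phi_j^{T}H_{OS}\Theta_1(\mu_j)\cdots\Theta_{j-1}(\mu_j)$. Then $|\Theta(\lambda)|\leq1$ for $|\lambda|<R$, and
\begin{equation}\label{eq:theta}
\phi_j^TH_{OS}\Theta(\mu_j)=0\ \text{ for all }j,\qquad|\det\Theta(1)|\geq(4R)^{-m}.
\end{equation}
So at most $q:=m\log(4R)/d$ singular values of $\Theta(1)$ are smaller than $e^{-d}$. Let $\mathcal E\subset\CC^S$ be spanned by the left singular vectors of the other singular values. The subspace
\[
P=\{p\in\CC^{\Lambda_0}:(\Gr p)|_S\in\mathcal E\}
\]
has codimension at most $q$.

Let $p\in P$ with $|p|\leq1$. Then $(\Gr p)|_S=\Theta(1)p'$ with $|p'|\leq2e^d$. Define $w^0$ by
\[
w^0|_S=\Theta(\lambda)p',\qquad w^0|_O=(\lambda-H_{OO})^{-1}H_{OS}\Theta(\lambda)p' .
\]
It has no poles, by \eqref{eq:theta}. It is bounded by $Ce^d$ for $1\leq|\lambda|<R$, hence on the whole disc. Moreover $w^0(1)=\Gr p$. The function $f=(\lambda-H)w^0$ takes values in $\CC^S$, and $f(1)=p$.

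We now move the support of $f$ into $\Lambda_0$. Let $y\in S\setminus\Lambda_0$. By $\mathcal P(R,m,M)$ and the Hahn--Banach theorem in the space of null sequences, there are $p_{y,k}\in\CC^{\Lambda_0}$ with
\[
\one_y=\sum_{k\geq0}H^kp_{y,k},\qquad\sum_{k\geq0}R^k|p_{y,k}|\leq e^M .
\]
The function
\[
W^y(\lambda)=(\lambda-H)^{-1}\Big(\one_y-\sum_k\lambda^kp_{y,k}\Big)=-\sum_k(\lambda-H)^{-1}(\lambda^k-H^k)p_{y,k}
\]
is holomorphic for $|\lambda|<R$ and bounded by $Ce^M$. Therefore
\[
w=w^0-\sum_{y\in S\setminus\Lambda_0}f_yW^y
\]
is an $R$-loop bounded by $C\nu e^{M+d}$. Since $f_y(1)=0$ off $\Lambda_0$, we still have $w(1)=\Gr p$.

Apply Lemma \ref{lem:rank} to $P$, and put $Y=\widehat\Sigma$. Since $N\log(1/\eta)=o(d)$ and $d\leq M$, every $y\notin Y$ is $(R,\lceil3M\rceil)$-active. By \eqref{eq:cover},
\begin{equation}\label{eq:Y}
\#\partial Y\leq Cq,\qquad\#Y\leq CNq .
\end{equation}

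\subsection{An approximate resolvent with few poles}
Fix $z\in\CC^\Lambda$. Put $\delta=\obs_{R/8}(z)$ and $\varphi(\lambda)=(\lambda-H)^{-1}z$. The Neumann series gives $|\one_{\Lambda_0}\varphi(\lambda)|\leq\delta$ for $|\lambda|\geq R/4$.

Let $y\notin Y\cup\Lambda_0$. Lemma \ref{lem:resample} provides $v$ and an $R$-loop $w$ for $H+v\Pi_y$, both depending on $y$, with $|w|\leq1$ and $|w_y(1)|\geq e^{-4M}$. Set
\[
g_y=w_y,\qquad\psi_y=\frac{w\cdot z}{v\,g_y}.
\]
By the symmetry of $H$,
\[
\big((\lambda-H-v\Pi_y)w\big)\cdot\varphi=w\cdot z-v\,g_y\varphi_y .
\]
The left-hand side involves only the values of $\varphi$ on $\Lambda_0$. For $y\in Y\cup\Lambda_0$, set $g_y=1$ and $\psi_y=0$. We conclude that
\begin{equation}\label{eq:close}
|g_y(\psi_y-\varphi_y)|\leq C\delta/\eta\qquad\text{for }y\notin Y,\quad R/4\leq|\lambda|<R .
\end{equation}

By Jensen's formula, each $g_y$ has at most $CM$ zeros in $|\lambda|\leq3R/4$. There are at most $\nu^3$ such zeros in all. Choose a square grid in $\CC$ of side $\eta^2$ whose lines stay at distance at least $\eta^3$ from them; most translates of a given grid have this property. Divide $g_y$ by its Blaschke product in the disc $|\lambda|<3R/4$, and apply Harnack's inequality to the logarithm of the modulus of the quotient. This gives
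\begin{equation}\label{eq:lower}
|g_y(\lambda)|\geq\eta^{CM}\qquad\text{on the grid lines, for }|\lambda|\leq R/2 .
\end{equation}

Let $\Sigma_1$ be the set of endpoints of the edges in $\partial Y$, and let $x\notin\Sigma_1$. If $x\in Y$, then $\psi$ vanishes on the star of $x$, so $((\lambda-H)\psi)(x)=0$. If $x\notin Y$, its star misses $Y$. In that case consider
\[
\Big[((\lambda-H)\psi)(x)-z(x)\Big]\prod_{y\text{ in the star of }x}g_y .
\]
This function is holomorphic for $|\lambda|<R$. The bracket equals $((\lambda-H)(\psi-\varphi))(x)$. By \eqref{eq:close}, the function is at most $C\delta/\eta$ on $|\lambda|=R/2$, and hence inside that circle. Using \eqref{eq:lower}, we obtain in both cases
\begin{equation}\label{eq:approx}
\big|((\lambda-H)\psi)(x)-\one_{\Lambda\setminus Y}(x)z(x)\big|\leq\eta^{-CM}\delta,\qquad x\notin\Sigma_1,
\end{equation}
on the grid lines in $|\lambda|\leq R/2$.

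Let $\mathcal Q$ be the family of closed grid squares that meet the disc $|\lambda|\leq R/4$. It has at most $C\eta^{-4}$ elements. Their union contains the spectrum of $H$, and its boundary lies in $R/4\leq|\lambda|\leq R/2$. Cauchy's formula, \eqref{eq:close} and \eqref{eq:lower} give
\begin{equation}\label{eq:sum}
\Big|z(y)-\sum_{Q\in\mathcal Q}\frac1{2\pi i}\oint_{\partial Q}\psi_y\,d\lambda\Big|\leq\eta^{-CM}\delta,\qquad y\notin Y .
\end{equation}

\subsection{Removal of the poles}
Let $Q\in\mathcal Q$ have centre $\lambda_Q$, and define
\[
z_Q(t)=\frac1{2\pi i}\oint_{\partial Q}e^{t(\lambda-\lambda_Q)/\eta^2}\psi(\lambda)\,d\lambda,\qquad t\in\CC .
\]
This vector vanishes on $\Lambda_0$. The term in \eqref{eq:approx} that is constant in $\lambda$ integrates to zero. Hence, for $t\in[0,1]$,
\begin{equation}\label{eq:zQ}
\big|((H-\lambda_Q)z_Q(t))(x)\big|\leq\eta^2|z_Q'(t)(x)|+\eta^{-CM}\delta,\qquad x\notin\Sigma_1 .
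\end{equation}

By the residue theorem, each coordinate of $z_Q$ has the form $F(t)=\sum_iP_i(t)e^{\beta_it}$, with $|\beta_i|\leq1$ and $\sum_i(1+\deg P_i)\leq CM$. For such functions, the Tur\'an--Nazarov inequality \cite{N} gives
\begin{equation}\label{eq:turan}
\sup_I|F|\leq e^{CM}\sup_A|F|
\end{equation}
whenever $I\subset\CC$ is a segment of length at most $16$ and $A\subset I$ has measure at least $\frac12$. Polynomial coefficients are obtained from constant ones by letting exponents coalesce.

Applying \eqref{eq:turan} on lines through the origin gives $\sup_{|t|\leq8}|F|\leq e^{CM}\sup_{|t|\leq1}|F|$. Suppose $F\not\equiv0$. Jensen's formula shows that $F$ has at most $CM$ zeros $t_i$ in $|t|\leq4$. Dividing by their Blaschke product and using Harnack's inequality as before, we get
\[
|F'(t)/F(t)|\leq CM+\sum_i|t-t_i|^{-1},\qquad|t|\leq1 .
\]
Remove from $[0,1]$ the points within $\nu^{-4}$ of such a zero of any nonzero coordinate. There are at most $\nu^3$ zeros, so the remaining set $A$ has measure at least $\frac12$. For $t\in A$ and all $x$, we have $|z_Q'(t)(x)|\leq\nu^6|z_Q(t)(x)|$.

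Since $\eta^2\nu^6\leq\eta/2$, inequality \eqref{eq:zQ} allows us to apply Lemma \ref{lem:UC} to $z_Q(t)$ for each $t\in A$. As $M\geq N$, it gives $|z_Q(t)(y)|\leq\eta^{-CM}\delta$ for $y\notin\widehat{\Sigma_1}$. By \eqref{eq:turan}, a bound of the same form holds at $t=0$. Inserting it in \eqref{eq:sum}, we obtain
\[
|z(y)|\leq\eta^{-CM}\obs_{R/8}(z),\qquad y\notin Y\cup\widehat{\Sigma_1}.
\]
This bound is trivial on $\Lambda_0$. The set $(Y\cup\widehat{\Sigma_1})\setminus\Lambda_0$ does not depend on $z$. By \eqref{eq:cover} and \eqref{eq:Y}, it has at most $CNq\leq CNm/d$ elements. This proves Proposition \ref{prop:step}, and with it Theorem \ref{thm:lattice}. \qed

\section{Technical steps for unique continuation with sources}\label{app:B}
We use the edge isoperimetric inequality in the grid \cite{BL}, in the form $\#\partial Z\geq\min(\#Z,\nu-\#Z)^{1-1/n}$. Since $\#\Lambda_0\geq a^n\nu$, it implies
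\begin{equation}\label{eq:iso}
\#\partial Z\geq c\,(\#Z)^{1-1/n}\qquad\text{for }Z\subset\Lambda\setminus\Lambda_0 .
\end{equation}

\subsection{Real points near a complex variety}
The next lemma adapts a classical volume argument, used for instance in \cite{D}, to a real random point.

\begin{lemma}\label{lem:tube}
Let $X\subset\CC^p$, $p\leq\nu$, be an irreducible algebraic variety of codimension $k\geq1$ and degree at most $\nu^k$. Let $\xi$ be uniform on $[-\varepsilon,\varepsilon]^p$. Then, for $t>0$,
\[
\PP\big(\operatorname{dist}_\infty(\xi,X)\leq t\big)\leq e^3(\pi\nu^3t/\varepsilon)^k .
\]
\end{lemma}

\begin{proof}
Let $r=\nu t$ and
\[
\Psi(\xi)=(\pi r^2)^{-p}\int_Xe^{-|v-\xi|^2/r^2}\,d\mathrm{vol}(v).
\]
Suppose $v^0\in X$ and $|v^0-\xi|_\infty\leq t$. Then $|v-\xi|^2\leq(1+1/\nu)|v-v^0|^2+2r^2$. By Lelong's inequality \cite{C}, the volume of $X$ in a ball centred at $v^0$ is at least that of a ball of the same radius in $\CC^{p-k}$. Hence $\Psi(\xi)\geq e^{-3}(\pi r^2)^{-k}$.

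On the other hand, $\E\Psi=\int_X\prod_jg(v_j)\,d\mathrm{vol}$, where $g$ is a probability density on $\CC$ bounded by $1/(\varepsilon r)$. By Wirtinger's formula \cite{C}, $d\mathrm{vol}$ is the sum of the pullbacks of Lebesgue measure under the $\binom pk\leq\nu^k$ coordinate projections onto $\CC^{p-k}$. Almost every fibre of each projection has at most $\deg X$ points. Thus $\E\Psi\leq\nu^{2k}(\varepsilon r)^{-k}$, and Markov's inequality concludes.
\end{proof}

\subsection{A sharp cutoff needs many sources}
\begin{lemma}\label{lem:perimeter}
With probability at least $1-N^{-3}$, the following holds. Let $|\lambda|\leq R_0$ and $\emptyset\neq Z\subset\Lambda\setminus\Lambda_0$. Let $\zeta\in\CC^Z$ satisfy $|\zeta(y)|\geq1$ for all $y\in Z$. Then the set
\[
\Delta=\big\{x\in\Lambda:|((H-\lambda)\zeta)(x)|>\eta\max(1,|\zeta(x)|)\big\}
\]
has at least $c\,\#\partial Z$ elements.
\end{lemma}

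\begin{proof}
Put $\ell=\#\partial Z$ and $c_0=(4n5^n)^{-1}$. We prove the lemma with $c=c_0/8$.

Suppose first that $\ell<8/c_0$. By \eqref{eq:iso}, $\#Z\leq C$. So some hyperplane $\{x_1=j\}$ meeting $Z$ is followed, on one side, by two hyperplanes of $\Lambda$ that miss $Z$. Some site $u\notin Z$ therefore has exactly one neighbour in $Z$. Then $|((H-\lambda)\zeta)(u)|\geq a>\eta$, and $\#\Delta\geq1\geq c\ell$.

Suppose now that $\ell\geq8/c_0$ and $\#\Delta<c\ell$. At least $\ell/(4n)$ sites outside $Z\cup\Delta$ have a neighbour in $Z$. Select among them a set $\Gamma$ with pairwise disjoint stars and cardinality $\rho\geq c_0\ell$. Then
\[
8\leq\rho\leq\ell,\qquad\#\Delta\leq\rho/2 .
\]
The space
\[
\mathcal L=\{\zeta'\in\CC^Z:(H^0\zeta')(u)=0\text{ for all }u\in\Gamma\}
\]
is deterministic given $(Z,\Gamma)$, and has dimension $\#Z-\rho$. Let $\mathcal L^*$ consist of its vectors with no zero coordinate on $Z$. Put $I=Z\setminus\Delta$, and define
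\[
\Phi:\mathcal L^*\to\CC^I,\qquad\Phi(\zeta')_y=-\frac{(H^0\zeta')(y)}{\zeta'(y)} .
\]
Let $X$ be the Zariski closure of $\Phi(\mathcal L^*)$.

\smallskip\noindent\emph{The potential is close to $X$.}
For each $u\in\Gamma$, change $\zeta$ by at most $\eta/a$ at one neighbour of $u$ in $Z$, so that the constraint at $u$ holds exactly. This gives $\zeta'\in\mathcal L^*$ with $|((H-\lambda)\zeta')(y)|\leq C\eta|\zeta'(y)|$ for $y\in I$. Thus $(\xi_y-\lambda)_{y\in I}$ is within $C\eta$ of $X$ in the maximum norm.

\smallskip\noindent\emph{Codimension and degree of $X$.}
The variety $X$ is irreducible, of codimension $k\geq\#I-\dim\mathcal L\geq\rho/2$. For $v\in\CC^I$, let $T(v)$ be the matrix of the linear system
\[
(H^0\zeta')(y)+v_y\zeta'(y)=0\quad(y\in I),\qquad(H^0\zeta')(u)=0\quad(u\in\Gamma),
\]
with unknown $\zeta'\in\CC^Z$. Then $v\in\Phi(\mathcal L^*)$ exactly when $\ker T(v)$ contains a vector with no zero coordinate.

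Let $r$ be the largest rank of $T$ on $\Phi(\mathcal L^*)$, attained at $v^0$. Put $X'=\{v:\operatorname{rank}T(v)\leq r\}$, which contains $X$. On $X'$ near $v^0$ the rank equals $r$, so the kernel varies continuously. Hence a neighbourhood of $v^0$ in $X'$ lies in $\Phi(\mathcal L^*)$. It follows that $X$ is an irreducible component of $X'$.

The set $X'$ is cut out by minors, which have degree at most $\nu$. Its component $X$, being of codimension $k$, is also a component of the zero set of $k$ generic linear combinations of these minors. B\'ezout's inequality \cite{F} gives $\deg X\leq\nu^k$.

\smallskip\noindent\emph{Union bound.}
Replace $\lambda$ by the nearest point of an $\eta$-net with $C\eta^{-2}$ points. By Lemma \ref{lem:tube}, a given triple $(Z,\Delta,\Gamma)$ occurs with probability at most
\[
C\eta^{-2}(C\nu^3\eta/\varepsilon)^{\rho/2}\leq C\eta^{3\rho/8-2}\leq C\eta^{\rho/8}\leq C\eta^{c_0\ell/8}.
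\]
Since $Z$ avoids $\Lambda_0$, it is determined by $\partial Z$. So there are at most $(C\nu)^{3\ell}$ triples for each $\ell$. The sum of these bounds over $\ell$ is less than $N^{-3}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:UC}}
We work on the event of Lemma \ref{lem:perimeter} and use a density argument in the style of De Giorgi. By homogeneity, and a limit if $\delta=0$, we may take $\delta=1$. The constant $\kappa$ is chosen below. Let $\Sigma$ be $\kappa$-sparse at $y$, and set
\[
\tau_j=\eta^{-2j},\qquad I_j=\{x:\tau_{j-1}<|z(x)|\leq\tau_j\},\qquad j\geq1 .
\]
If $I_j$ is not $\kappa$-sparse at $y$, then $\#(I_j\cap\Bl(y,r))>\kappa(r/2)^{n-1}$ for some dyadic $r\leq2N$. The $I_j$ are disjoint, so for a given $r$ this happens for at most $Cr/\kappa$ indices. Summing over $r$, we find $j\leq CN/\kappa$ such that $I_j$ is $\kappa$-sparse at $y$. It suffices to prove $|z(y)|\leq\tau_j$.

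Suppose not. The set $Z=\{x:|z(x)|>\tau_j\}$ contains $y$ and avoids $\Lambda_0$. For $r\geq0$, put
\[
Z_r=Z\cap\Bl(y,r),\qquad v(r)=\#Z_r,\qquad\zeta=\tau_j^{-1}\one_{Z_r}z .
\]
Let $x\notin\Sigma$ be a site whose star misses $I_j\cup(Z\setminus Z_r)$. On that star, $|\zeta-\tau_j^{-1}z|\leq\eta^2$. Therefore
\[
|((H-\lambda)\zeta)(x)|\leq\tfrac\eta2\max(1,|\zeta(x)|)+C\eta^2\leq\eta\max(1,|\zeta(x)|).
\]
Also, $(H-\lambda)\zeta$ vanishes outside $\Bl(y,r+1)$. The set $\Delta$ of Lemma \ref{lem:perimeter} thus satisfies
\[
\#\Delta\leq(2n+2)\big(\kappa(r+2)^{n-1}+v(r+2)-v(r)\big).
\]
That lemma and \eqref{eq:iso} give $c_1>0$, independent of $\kappa$, with
\[
v(r+2)\geq v(r)+c_1v(r)^{1-1/n}-\kappa(r+2)^{n-1}.
\]
Choose $\sigma\in(0,\frac12]$ with $n2^n\sigma\leq c_1/2$, and then $\kappa\in(0,1)$ with $\kappa\leq c_1\sigma^{n-1}/2$. We have $v(0)=1$ and $(r+4)^n-(r+2)^n\leq n2^n(r+2)^{n-1}$. By induction, $v(r)\geq\sigma^n(r+2)^n$ for every even $r$. This contradicts $v(r)\leq\nu$. \qed

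\section{Proof of Lemma \ref{lem:rank}}\label{app:C}
Put $t_y=(\Gr\one_y)|_{\Lambda_0}$, so that $(\Gr p)(y)=t_y\cdot p$ for $p\in\CC^{\Lambda_0}$. For $\tau>0$, let
\[
Y_\tau=\{y:|t_y\cdot p|\leq\tau|p|\text{ for all }p\in P\}.
\]
For $y\in Y_\tau$, there is $t_y'$ in the annihilator of $P$ with $|t_y-t_y'|\leq\tau$. These vectors span a space of dimension at most $q$. Choose among them a basis $(t'_x)_{x\in\Sigma}$ of maximal volume. Then $\#\Sigma\leq q$. By Cramer's rule, each $y\in Y_\tau$ has an expansion
\[
t_y'=\sum_{x\in\Sigma}c_xt_x',\qquad|c_x|\leq1 .
\]

Set $L_0=\lceil2/\kappa\rceil$ and $\kappa'=\frac\kappa2(L_0+3)^{1-n}$. Suppose that $\Sigma$ is $\kappa'$-sparse at some $y\in Y_\tau$. Then $\Sigma$ misses $\Bl(y,L_0+3)$. The vector
\[
z=\Gr\Big(\one_y-\sum_{x\in\Sigma}c_x\one_x\Big)
\]
is bounded by $2\nu\tau$ on $\Lambda_0$. Moreover, $(1-H)z$ equals $1$ at $y$ and vanishes off $\Sigma\cup\{y\}$. In particular, $|z(y_1)|\geq c$ for some $y_1$ in the star of $y$.

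We move away from the source at $y$. Choose $e\in\{\pm e_1,\pm e_2\}$, pointing to a face of $\Lambda$ at distance at least $N/3$ from $y_1$, such that $y_1+e\neq y$. This is possible because there is a candidate along each of the two axes.

Whenever $((1-H)z)(x+e)=0$, the star of $x+e$ contains a site $x'\neq x$ with $|z(x')|\geq c|z(x)|$. Such a site satisfies $(x'-x)\cdot e\in\{1,2\}$, and each of its other coordinates differs from that of $x$ by at most $1$. Start at $y_1$ and repeat this step until $(x-y)\cdot e\geq L_0$. This takes at most $L_0+1$ steps and uses only equations in $\Bl(y,L_0+3)\setminus\{y\}$. We reach a site $y'$ with
\[
L_0\leq|y'-y|_\infty\leq L_0+2,\qquad|z(y')|\geq c^{L_0+2}.
\]

The set $\Sigma\cup\{y\}$ is $\kappa$-sparse at $y'$. Indeed,
\[
\#(\Sigma\cap\Bl(y',r))\leq\kappa'(r+L_0+2)^{n-1}\leq\tfrac\kappa2r^{n-1},
\]
and $y\in\Bl(y',r)$ only if $r\geq L_0$, in which case $1\leq\frac\kappa2r^{n-1}$. Lemma \ref{lem:UC} now gives $c^{L_0+2}\leq2\nu\tau\eta^{-CN}$. This is false for $\tau=\eta^{C'N}$ with $C'$ large. For that value of $\tau$, no site at which $\Sigma$ is $\kappa'$-sparse belongs to $Y_\tau$, which is the assertion. \qed

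\begin{thebibliography}{99}

\bibitem{AB} D.~Allonsius and F.~Boyer. Boundary null-controllability of semi-discrete coupled parabolic systems in some multi-dimensional geometries. \emph{Math. Control Relat. Fields}, 10:217--256, 2020.

\bibitem{ABM} D.~Allonsius, F.~Boyer, and M.~Morancey. Spectral analysis of discrete elliptic operators and applications in control theory. \emph{Numer. Math.}, 140:857--911, 2018.

\bibitem{BL} B.~Bollob\'as and I.~Leader. Edge-isoperimetric inequalities in the grid. \emph{Combinatorica}, 11:299--314, 1991.

\bibitem{BJW} Y.~Bourroux, P.~Jaming, and Y.~Wang. Approximate null-controllability of discrete heat equations with potentials on lattices. arXiv:2603.12765, 2026.

\bibitem{BHLR} F.~Boyer, F.~Hubert, and J.~Le~Rousseau. Discrete Carleman estimates for elliptic operators in arbitrary dimension and applications. \emph{SIAM J. Control Optim.}, 48:5357--5397, 2010.

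\bibitem{BLR} F.~Boyer and J.~Le~Rousseau. Carleman estimates for semi-discrete parabolic operators and application to the controllability of semi-linear semi-discrete parabolic equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 31:1035--1078, 2014.

\bibitem{C} E.~M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.

\bibitem{D} J.~W. Demmel. The probability that a numerical analysis problem is difficult. \emph{Math. Comp.}, 50:449--480, 1988.

\bibitem{DS} J.~Ding and C.~K. Smart. Localization near the edge for the Anderson Bernoulli model on the two dimensional lattice. \emph{Invent. Math.}, 219:467--506, 2020.

\bibitem{F} W.~Fulton. \emph{Intersection Theory}. Springer, second edition, 1998.

\bibitem{HSY} B.~R. Hunt, T.~Sauer, and J.~A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 27:217--238, 1992.

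\bibitem{LT} S.~Labb\'e and E.~Tr\'elat. Uniform controllability of semidiscrete approximations of parabolic control systems. \emph{Systems Control Lett.}, 55:597--609, 2006.

\bibitem{LPP1} R.~Lecaros, A.~A. P\'erez, and M.~F. Prado. Carleman estimate for semi-discrete stochastic parabolic operators in arbitrary dimension and applications to controllability. \emph{Appl. Math. Optim.}, 93:Paper No.~12, 2026.

\bibitem{LPP2} R.~Lecaros, A.~A. P\'erez, and M.~F. Prado. Controllability for semi-discrete semilinear stochastic parabolic operators. arXiv:2604.05155, 2026.

\bibitem{LZ} A.~L\'opez and E.~Zuazua. Some new results related to the null controllability of the 1-d heat equation. \emph{S\'eminaire \'Equations aux d\'eriv\'ees partielles (Polytechnique)}, pages 1--22, 1998.

\bibitem{LW1} Q.~L\"u and Y.~Wang. From continuous to fully discrete Carleman estimates: a transfer principle for parabolic schemes. arXiv:2610.02983, 2026.

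\bibitem{LW2} Q.~L\"u and Y.~Wang. Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations. arXiv:2611.35354, 2026.

\bibitem{N} F.~L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.}, 5:663--717, 1994.

\bibitem{P} V.~P. Potapov. The multiplicative structure of $J$-contractive matrix functions. \emph{Amer. Math. Soc. Transl. (2)}, 15:131--243, 1960.

\bibitem{WZ} Y.~Wang and Q.~Zhao. The $\phi$-null controllability for semi-discrete stochastic semilinear parabolic equations. \emph{ESAIM Control Optim. Calc. Var.}, 31:Paper No.~98, 2025.

\bibitem{Zhao} Q.~Zhao. Null controllability for stochastic semidiscrete parabolic equations. \emph{SIAM J. Control Optim.}, 63:2007--2028, 2025.

\bibitem{Z} E.~Zuazua. Propagation, observation, and control of waves approximated by finite difference methods. \emph{SIAM Rev.}, 47:197--243, 2005.

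\end{thebibliography}
\end{document}
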